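# Worst-Case Limits of Iterative Classification for Sanitizing Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Text is often sanitized by training classifiers to detect identifiers and removing whatever they flag. Li, Vorobeychik, Li, and Malin proposed repeating this process, and bounded the factor by which a classifier can then help an attacker beat random inspection. For fixed costs, their bound is linear in the number n of instances. We determine how much data must be discarded, in the worst case, to reduce this factor to a constant λ > 1 when the attacker picks the classifier that serves it best. A greedy publisher who knows the labels and searches the hypothesis class exactly can always release Ω(n^{1−1/λ}) instances. Our main result is that this exponent is optimal, even for linear classifiers on two features. We construct a dataset, with repeated feature vectors, on which removing any number of halfplanes either leaves O(n^{1−1/λ} log³ n) instances or lets an attacker who inspects up to n^{1−1/λ} instances gain more than a factor λ. In contrast, an equally informed publisher who may combine classifiers freely can release Ω(n/log n) instances, which is optimal among rules that depend only on the features.

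**Index Terms**—Data sanitization, privacy-utility trade-off, lower bounds, linear classifiers

## 1 INTRODUCTION

Clinical notes, emails, and court records can usually be shared only after personal identifiers have been taken out. At scale this is done by learned classifiers, and some identifiers survive. A realistic aim is therefore to make the survivors hard to find.

Li et al. [1] formalized this aim. Their attacker ranks the published instances with a classifier and inspects B of them. Their publisher repeatedly trains a classifier and removes its predicted positives, paying L for each leaked identifier and C for each needless removal, until another round would not reduce the loss. Suppose that a fraction α of the n instances is sensitive. Theorem 4 of [1] states that, at such a local optimum, the attacker's utility exceeds that of random inspection by a factor of at most

$$\frac{(1-\alpha)n+1}{1+L/C},\tag{1}$$

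provided that the budget covers the predicted positives and the classifier is no worse than chance. We call this factor the attacker's *advantage*. In the experiments of [1], the attacker gained little while more than 93% of the data was published. The bound (1), however, is constant only when L/C is of order n. We ask whether a better analysis, or a better choice of classifiers, could guarantee a constant advantage together with a large release.

The answer is no. We let the attacker use the classifier that finds the most identifiers, and we allow distinct instances to share a feature vector. Our positive results assume that the publisher knows the labels and can search the hypothesis class exactly. Our lower bounds hold even for such a publisher. With at most s sensitive instances, we show the following.

1. For linear classifiers in two or more dimensions and fixed λ > 1, the largest release with advantage at most λ that removal can guarantee has size B + ns^{−1/λ}, up to a factor O(log³ s).
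2. In the same setting, if a fixed fraction ρ must be released and B = o(n/log³ s), the best advantage that removal can guarantee is (1+o(1)) ln s / ln(1/ρ) as s → ∞. Thus a different stopping rule improves (1) from linear to logarithmic, and no choice of classifiers does better.
3. A publisher who may also undo earlier separations can release Ω(n/log n) instances for every fixed λ > 1, using O(1 + (n/B) log n) classifiers. For linear classifiers in the plane, this size is optimal when B ≤ n/log₂ n, and the number of classifiers is optimal up to logarithmic factors when B ≥ n^{1−1/λ}.
4. With a single feature and λ ≥ 30, removal already achieves Ω(n/log n). For such λ, two is therefore the smallest dimension in which the loss is polynomial.

The main contribution is the planar dataset behind the lower bounds. Removing halfplanes lets the publisher release any convex region, so a single dataset must defeat every large convex region at once.

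## 2 RELATED WORK

### Adversarial Models of Text Sanitization

The threat model and the iterative publisher come from [1], and we know of no later improvement of (1) or lower bound for it. Other work replaces identifiers with realistic surrogates [2], or treats the amount of annotation as a strategic choice [3]. Repeated training and removal also appears in adversarial filtering of benchmarks [4] and in selective classification [5]. Our question is different: how much data must be lost to keep the attacker near a baseline that itself falls as data is removed?

### Regularity and Multicalibration

Passing to a subset whenever a test reveals uneven density is a standard argument, used for example to find a large regular pair in a graph [6]. Our greedy publisher is a routine instance of it.

Multicalibration [7] partitions a domain into a few parts on which the labels look random to a class of tests. Casacuberta et al. [8] explain that merging parts, as well as splitting them, keeps such partitions small. Gopalan et al. [9] use splitting and merging to estimate density ratios. Our second algorithm adapts this method to a budgeted attacker. Those works construct good partitions. Our main theorem shows that intersections of halfplanes, however many are used, cannot replace them.

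### Convex Subsets of Planar Point Sets

A weak ε-net meets every convex set that contains many points of a given set. Chazelle et al. [10] used hyperbolic geometry to build optimal weak nets for the vertices of a regular polygon, and Bukh and Nivasch [11] studied a counting version of weak nets. Our placement of a tree of points inside a convex curve is inspired by the hyperbolic construction. We need a sharper property: the point set must serve as a counting net for each of its own layers, with an asymptotically exact constant, because that constant determines the exponent.

## 3 MODEL

The difficulty can be seen informally. Removing a region rich in identifiers lowers the attacker's yield, but it also lowers the yield of random inspection. A region that was unremarkable before may now stand out and have to be removed in turn. The question is whether the publisher can escape this cascade by cutting the data in some other way.

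A dataset X consists of n instances, each with a feature vector and a label, sensitive or not. Instances with the same features may have different labels, as happens when a word is sometimes a name. We identify a classifier h in the hypothesis class ℋ with the set of feature vectors that it flags, and write P∩h for the flagged instances of P. A *linear classifier* is an open or closed halfspace. Table 1 lists the notation.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| σ(Y) | number of sensitive instances in Y |
| π(Y) | fraction of Y that is sensitive (its density) |
| s | upper bound on σ(X), with 1 ≤ s ≤ n |
| P | published instances |
| B | inspection budget, a positive integer |
| λ | tolerated advantage, λ > 1 |

### Threat Model

An attacker using h inspects B instances of P, taking those in P∩h first. The order within P∩h and within its complement is uniformly random, as in the utility calculations of [1]. Let U_h be the expected number of sensitive instances found. Random inspection finds Bπ(P), so we define

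$$\mathrm{Adv}_B(P)=\max_{h\in\mathcal H}\frac{U_h}{B\,\pi(P)}.$$

If σ(P) = 0 or B ≥ |P|, we set Adv_B(P) = 1.

The attacker of [1] chooses the most accurate classifier instead. That choice can understate the threat. If ℋ contains the empty classifier, the most accurate one has at least as many true positives as false positives, TP ≥ FP. Local optimality means C·FP ≥ L·TP, so TP = 0 whenever L > C. The proof of (1) does not use accuracy, and it applies equally to any classifier whose removal would not reduce the loss. In that form it is tight.

**Example 1.** Let r = L/C be an integer with r+1 < n. Put one sensitive and r non-sensitive instances at one point, and all other instances, non-sensitive, at a second point. No removal reduces the loss. With B = r+1, a halfplane containing only the first point gives advantage n/(1+r), which equals (1).

We will use two facts about the advantage.

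**Lemma 1.** *Let σ(P) > 0, B ≤ |P|, and Q = P∩h.*

1. *If |Q| ≥ B, then U_h = Bπ(Q).*
2. *If U_h > λBπ(P), then σ(Q) − π(P)|Q| > (λ−1)π(P) max{B, |Q|}. In particular, π(Q) > λπ(P).*

*Proof.* In the first case the attacker inspects a random B-subset of Q. For the second, let Δ = σ(Q) − π(P)|Q|. As a function of B, the difference U_h − Bπ(P) is zero at 0 and |P|, equals Δ at |Q|, and is linear between these points. If it is positive, then Δ > 0 and the difference is at most ΔB/max{B, |Q|}. The claim follows. □

### Data Publisher Model

A *removal policy* chooses a finite H ⊆ ℋ and publishes the instances flagged by no member of H. These are the policies of [1], and they include every output of its algorithm GreedySanitize, whatever the costs L and C.

More generally, a *D-classifier policy* decides whether to publish an instance by an arbitrary Boolean function of the outputs of D classifiers. Weighted votes and decision trees are examples. Both kinds of policy treat instances with equal features alike.

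## 4 A GREEDY ALGORITHM WITH A RELATIVE STOPPING RULE

Algorithm 1 compares each classifier with the current baseline, where GreedySanitize compares it with a fixed cost ratio.

**Algorithm 1** RelativeSanitize(X, λ)

```
P ← X
while some h has P∩h nonempty and π(P∩h) > λ·π(P):
    P ← P \ h
return P
```

**Theorem 1.** *For every hypothesis class, Algorithm 1 stops after at most s removals. Its output satisfies Adv_B(P) ≤ λ for every B, and*

$$|P|\ \ge\ (1-1/\lambda)\,n\,s^{-1/\lambda}.$$

*Proof.* Each removal takes at least one sensitive instance, and the bound on the advantage follows from Lemma 1. A removal that takes k of the u remaining sensitive instances retains a fraction of P greater than

$$1-\frac{k}{\lambda u}=\prod_{r=0}^{k-1}\Big(1-\frac1{\lambda u-r}\Big)\ \ge\ \prod_{i=u-k+1}^{u}\Big(1-\frac1{\lambda i}\Big).$$

Hence $|P|\ge n\prod_{i=1}^s(1-1/(\lambda i))$. For i ≥ 2, concavity gives $1-1/(\lambda i)\ge(1-1/i)^{1/\lambda}$, and these lower bounds multiply to $s^{-1/\lambda}$. □

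## 5 A LOWER BOUND FOR LINEAR CLASSIFIERS

Algorithm 1 removes only regions of high density. A publisher could also remove regions of low density to raise the baseline, or surround a dense region with a sparse margin. The next theorem shows that such strategies do not improve the exponent.

**Theorem 2.** *Let λ > 1, B ≥ 1, and 404 ≤ s ≤ n, and put*

$$\Lambda=9\lambda B\ln^2 s+n\left(\frac{362\,\lambda\ln^3 s}{s}\right)^{1/\lambda}.$$

*There is a dataset of n instances in the plane, at most s of them sensitive, for which the following holds when ℋ is the class of linear classifiers.*

1. *Every removal policy with Adv_B(P) ≤ λ has |P| < Λ.*
2. *Every D-classifier policy with Adv_B(P) ≤ λ has |P| < (2D+1)Λ.*

We arrange the data in levels of increasing density. A convex set containing many points of one level will have to contain many more points of earlier levels, which keeps its average density low. Meanwhile, the attacker can isolate a point of the last published level. We first describe the geometry and prove three lemmas about it.

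### A Tree of Points Above a Parabola

Fix a positive integer m. View the words v ∈ {−1,+1}^j, for j ≥ 0, as the nodes of a binary tree, and let

$$x_v=\sum_{r=1}^{j}v_r\,5^{1-r}.$$

If v has length j and u is a proper descendant of v, then $x_u-x_v$ has the sign of $u_{j+1}$. Summing a geometric series gives

$$\tfrac34\,5^{-j}<|x_u-x_v|<\tfrac54\,5^{-j}.\tag{2}$$

Suppose instead that u is neither v nor a descendant of v. Their longest common prefix has length at most j−1. Either u is that prefix, or u and v lie on opposite sides of it. Applying (2) to the prefix gives

$$|x_u-x_v|>\tfrac{15}{4}\,5^{-j}.\tag{3}$$

Define the *height* of a point (x, y) to be y − x². For a word v of length j and 1 ≤ i ≤ m, the *site* p(v,i) has *level* t = jm+i, abscissa $x_v$, and height

$$y_t=\Big(\frac52-\frac{i}{2m}\Big)25^{-j}.$$

The m sites of v form a vertical *chain*, with heights between 2·25^{−j} and (5/2)·25^{−j}. Heights strictly decrease with the level.

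**Lemma 2.** *For every site of level t, some halfplane contains it and no other site of level at most t.*

*Proof.* Let $x_v$ be the abscissa of the site. The halfplane $y\le 2x_vx-x_v^2+y_t$ consists of the points of height at most $y_t-(x-x_v)^2$. Its only point of height at least $y_t$ is the given site. □

**Lemma 3.** *If a convex set K contains ℓ sites of level t = jm+i, where 1 ≤ i ≤ m, then it contains at least (ℓ−2)(m+i−1) sites of level less than t.*

*Proof.* Assume ℓ ≥ 3, and let V be the set of words of these sites. The segment joining two sites of level t with abscissas x′ < x″ has, at abscissa x, the height

$$y_t+(x-x')(x''-x).\tag{4}$$

First take v ∈ V that is neither leftmost nor rightmost. By (3) and (4), the segment joining the leftmost and rightmost sites has height greater than (15/4)²·25^{−j} at $x_v$. It therefore passes above the whole chain of v. Since K also contains p(v,i), it contains p(v,1), …, p(v,i−1). This accounts for (ℓ−2)(i−1) sites.

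Next call a word *branching* if both of its children are prefixes of words in V. There are ℓ−1 branching words. Only one of them, the longest common prefix of V, is an ancestor of all of V. Let g be any of the other ℓ−2, and let r < j be its length. Choose u, u′ ∈ V extending its two children, and choose u″ ∈ V that does not extend g.

By (2) and (4), the segment joining the sites of u and u′ has height at $x_g$ less than

$$\tfrac52\,25^{-j}+\tfrac{25}{16}\,25^{-r}\le\big(\tfrac1{10}+\tfrac{25}{16}\big)25^{-r}<2\cdot25^{-r}.$$

One of u, u′ lies on the opposite side of $x_g$ from u″. By (2), (3), and (4), the segment joining its site to that of u″ has height at $x_g$ greater than

$$\tfrac34\cdot\tfrac{15}{4}\,25^{-r}>\tfrac52\,25^{-r}.$$

So K contains a point directly below the chain of g and a point directly above it, and hence the whole chain. This accounts for (ℓ−2)m further sites. □

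### Growth of a Published Region

Put $z_0=m$, and $z_t=2^j(m+i)$ for t = jm+i with 1 ≤ i ≤ m. Level t has $2^j=z_t-z_{t-1}$ sites, so there are $z_t-m$ sites of level at most t. Also,

$$\frac{z_t}{z_{t-1}}=1+\frac1{m+i-1}\le1+\frac1m.\tag{5}$$

Our dataset will occupy an initial segment of the sites, listed by level. Say that a policy has *width at most k* if it publishes a disjoint union of convex sets and, for each level, at most k of these sets contain sites of that level.

A removal policy publishes one convex set, so its width is at most 1. A D-classifier policy publishes a union of cells, each defined by a pattern of the D outputs, and these cells are disjoint and convex. The sites of one level lie on a parabola, along which each linear classifier changes its output at most twice. They therefore meet at most 2D+1 cells, and the width is at most 2D+1.

**Lemma 4.** *Suppose that a policy of width at most k publishes $\ell_t$ occupied sites of level t. Let a ≥ 1 be their total number and τ the last published level. Then, for every μ > 1,*

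$$\sum_{t=1}^{\tau}\ell_t\,z_t^{\mu-1}\ \le\ \frac{e^{\mu/m}}{\mu}\,(a+4km)\,z_\tau^{\mu-1}.$$

*Proof.* Let $a_t=\ell_1+\dots+\ell_t$ and $b_t=a_t+4km$, with $a_0=0$. Fix t = jm+i ≤ τ. All sites of level less than t are occupied. Summing Lemma 3 over the convex sets that meet level t gives $a_{t-1}\ge(\ell_t-2k)(m+i-1)$. Since m+i−1 < 2m, it follows that

$$\ell_t\le \frac{b_{t-1}}{m+i-1}.$$

By (5), $b_t/b_{t-1}\le z_t/z_{t-1}$. Thus $b_t/z_t$ is nonincreasing, and

$$b_\tau-b_{t-1}\le\frac{b_\tau}{z_\tau}\,(z_\tau-z_{t-1}).$$

Put $f_0=0$ and $f_t=z_t^{\mu-1}$ for t ≥ 1. This sequence is increasing, so summing by parts twice gives

$$\sum_{t=1}^{\tau}\ell_tf_t=\sum_{t=1}^{\tau}(f_t-f_{t-1})(b_\tau-b_{t-1})\le\frac{b_\tau}{z_\tau}\sum_{t=1}^{\tau}(f_t-f_{t-1})(z_\tau-z_{t-1})=\frac{b_\tau}{z_\tau}\sum_{t=1}^{\tau}(z_t-z_{t-1})f_t .$$

By (5), $f_t\le e^{\mu/m}z^{\mu-1}$ for all $z\in[z_{t-1},z_t]$. The last sum is therefore at most $e^{\mu/m}\int_0^{z_\tau}z^{\mu-1}dz=e^{\mu/m}z_\tau^\mu/\mu$. □

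### Placing the Sensitive Instances

*Proof of Theorem 2.* Set

$$\varepsilon=\frac1{\ln s}\le\frac16,\qquad \mu=\frac{\lambda}{1-3\varepsilon}\le2\lambda,\qquad m=\Big\lceil\frac\mu\varepsilon\Big\rceil,\qquad A=\frac{4m}{\varepsilon},$$

$$w_0=\frac nA\Big(\frac{2A}{\varepsilon s}\Big)^{1/\mu},\qquad w=\max\{B,\lceil w_0\rceil\}\le B+w_0 .$$

Then 4μ/ε² ≤ A ≤ 8.7λ/ε². Hence A+1 ≤ 9λ/ε² and $(1+1/A)^\mu\le1.01$, which gives

$$(A+1)w\ \le\ \frac{9\lambda B}{\varepsilon^2}+n\Big(\frac{18\lambda}{\varepsilon^3s}\Big)^{1/\mu}\ \le\ \Lambda.\tag{6}$$

The last step uses μ ≥ λ, the identity $s^{-1/\mu}=(e^3/s)^{1/\lambda}$, and 18e³ < 362. If w > n, then Λ > n and there is nothing to prove, so assume w ≤ n.

Occupy the first M = ⌊n/w⌋ sites with w instances each, and let T be the last occupied level. At each occupied site of level t, make exactly

$$c_t=\lfloor\kappa\,z_t^{\mu-1}\rfloor,\qquad\text{where }\ \kappa=\frac{sw}{n}\,z_T^{1-\mu},$$

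of the instances sensitive. Since $c_t\le sw/n\le w$, this is possible and creates at most s sensitive instances. Add the remaining n − Mw < w instances, all non-sensitive, to the single site of level 1.

Consider a policy of width at most k with |P| ≥ kΛ, and define a and τ as in Lemma 4. It suffices to show that Adv_B(P) > λ. By (6), |P| ≥ (kA+1)w, while |P| < (a+1)w. Hence a > kA, and so a+4km ≤ (1+ε)a. Using |P| ≥ aw and Lemma 4, we obtain

$$\pi(P)\ \le\ \frac{(1+\varepsilon)e^{\varepsilon}}{\mu}\cdot\frac{\kappa z_\tau^{\mu-1}}{w}.\tag{7}$$

We next check that rounding has little effect on $c_\tau$. We have $z_\tau\ge a+m\ge A+m$ and $z_T\le(1+1/m)z_{T-1}\le(1+1/m)(M+m)$. Since A ≤ M, we also have (A+m)/(M+m) ≥ A/M ≥ Aw/n. Therefore

$$\kappa z_\tau^{\mu-1}\ \ge\ e^{-\varepsilon}\,\frac{sw}{n}\Big(\frac{Aw}{n}\Big)^{\mu-1}=e^{-\varepsilon}\,\frac sA\Big(\frac{Aw}{n}\Big)^{\mu}\ \ge\ \frac{2e^{-\varepsilon}}{\varepsilon}\ \ge\ \frac1\varepsilon .$$

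It follows that $c_\tau\ge(1-\varepsilon)\kappa z_\tau^{\mu-1}>0$.

By Lemma 2, some linear classifier flags one published site of level τ and nothing else in P. As a > 1, we have τ > 1, so this site holds exactly w ≥ B instances. Lemma 1 and (7) now give

$$\mathrm{Adv}_B(P)\ \ge\ \frac{c_\tau/w}{\pi(P)}\ \ge\ \frac{\mu(1-\varepsilon)}{(1+\varepsilon)e^\varepsilon}\ \ge\ \mu(1-\varepsilon)^3\ >\ \mu(1-3\varepsilon)=\lambda .$$

Taking k = 1 and k = 2D+1 proves the two statements. □

The same attack works at every budget smaller than B, since it only requires the flagged site to be at least as large as the budget.

### The Resulting Trade-off

**Corollary 1.** *Consider removal policies and linear classifiers in ℝ^d, where d ≥ 2, on datasets of n instances with at most s sensitive, where 404 ≤ s ≤ n.*

1. *For B ≤ n, the largest release size that can be guaranteed with Adv_B(P) ≤ λ lies between max{B/2, (1−1/λ)ns^{−1/λ}} and Λ. For fixed λ, these bounds differ by a factor O(log³ s).*
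2. *Fix ρ ∈ (0,1), and let s → ∞ with B = o(n/log³ s). The smallest advantage that can be guaranteed with |P| ≥ ρn is (1+o(1)) ln s / ln(1/ρ).*

*Proof.* The dataset of Theorem 2 can be placed on a plane in ℝ^d. Given Theorems 1 and 2, only the bound B/2 remains for the first statement. If some feature vector carries at least B/2 instances, remove all the others. Otherwise, sweep a hyperplane in a generic direction until between B/2 and B instances lie behind it, and publish those. In both cases the advantage is 1.

For the second statement, let λ = c ln s / ln(1/ρ) for a constant c > 0. The size bounds of both theorems become $(\rho^{1/c}+o(1))n$. For large s, this exceeds ρn if c > 1 and is less than ρn if c < 1. □

For the publish ratio of 93% reported in [1], the best worst-case advantage is thus asymptotically about 13.8 ln s. Insisting on advantage 2 against a budget of √n can leave only O(√n log² n) instances to publish.

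## 6 CONDITIONS FOR A LARGER RELEASE

The loss in Theorem 2 can be avoided if the publisher has more general policies, or if the data has only one feature. The proofs for this section are in the appendices.

### Publishing Policies Beyond Removal

Fix γ ∈ (0,1] and let η = γ/4. Algorithm 2 gives each instance a score θ(x) that is a power of 1+η. A *tier* is a nonempty set consisting of all instances with a given score. Instances that have been separated can later rejoin the same tier, which is the merging idea of [7], [8], [9].

**Algorithm 2** TierSanitize(X, γ, B)

```
θ(x) ← 1 for every instance x
repeat
    if a tier Y with score θ has π(Y) ≥ (1+η)θ:
        multiply the scores in Y by 1+η
    else if a tier Y with score θ has 0 < π(Y) ≤ θ/(1+η):
        divide the scores in Y by 1+η
    else if a tier Y has Adv_B(Y) > 1+γ, attained by h:
        multiply the scores in Y∩h by 1+η
until no rule applies
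return the largest tier
```

**Theorem 3.** *For every hypothesis class, Algorithm 2 terminates and yields a D-classifier policy with*

$$\mathrm{Adv}_B(P)\le1+\gamma,\qquad |P|\ge\frac{n}{2+(5/\gamma)\ln n},\qquad D\le\frac{15\,n\ln(4n)}{\gamma^2B}.$$

For fixed λ and B ≥ n^{1−1/λ}, Theorem 2 with s = n gives Λ = O(B log³ n). On that dataset, any D-classifier policy that releases Ω(n/log n) instances with advantage at most λ has D+1 = Ω(n/(B log⁴ n)). So in this range the number of classifiers in Theorem 3 is optimal up to logarithmic factors. The size of the release is optimal up to a factor depending on λ.

**Theorem 4.** *Let n ≥ 4, M = ⌊(log₂ n)/2⌋, and B ≤ n/M. There is a dataset of n instances on a line for which every release that treats equal feature vectors alike, and has Adv_B(P) ≤ λ against linear classifiers, satisfies |P| < 3λn/M.*

### Data with a Single Feature

**Theorem 5.** *For linear classifiers on a line, every dataset has a removal policy with |P| ≥ n/(4 log₂ n + 6) and Adv_B(P) ≤ 30 for every B.*

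For fixed λ ≥ 30, s = n, and B ≤ n^{1−1/λ}, the release that removal can guarantee therefore drops from Θ(n/log n) with one feature to n^{1−1/λ+o(1)} with two.

## 7 CONCLUSION

We have determined, up to logarithmic factors, the worst-case cost of holding an attacker to a constant advantage by removing the predicted positives of linear classifiers in two or more dimensions. The exponent is attained by a simple greedy rule. A much larger release is possible, but it requires a different way of combining classifiers.

These results concern worst-case data and a relative measure of risk. They do not contradict the experiments of [1], and a large advantage can coexist with a small number of leaked identifiers. The lower bound uses repeated feature vectors, and it does not cover a publisher who randomly keeps only some copies of each. It remains open whether the logarithmic factors can be removed, and what the trade-off is when the budget is a fixed fraction of the published data.

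## APPENDIX A: PROOF OF THEOREM 3

*Proof.* We use the Itakura–Saito loss as a potential. Write S(x) = 1 if x is sensitive and S(x) = 0 otherwise, and let

$$\Phi=\sum_{x\in X}\Big(\frac{S(x)}{\theta(x)}+\ln\theta(x)\Big).$$

A set Y with common score θ contributes |Y|(π(Y)/θ + ln θ). This is strictly decreasing in θ below π(Y) and strictly increasing above it. The first two rules move a score toward π(Y) ∈ [1/n, 1] without passing it. They therefore strictly decrease Φ and keep the scores in [1/n, 1].

Suppose that the third rule is applied to a tier Y with score θ. Then σ(Y) > 0, and π(Y) > θ/(1+η) because the second rule does not apply. Let Q = Y∩h and q = max{B, |Q|}. By Lemma 1,

$$\sigma(Q)>\pi(Y)\,(|Q|+\gamma q)>\frac{\theta}{1+\eta}\,(|Q|+\gamma q).$$

Note that (1+η)² ≤ 1+9γ/16 ≤ 25/16. Hence π(Q) > (1+η)θ, so the new score is again at most 1. The potential decreases by

$$\frac{\eta\,\sigma(Q)}{(1+\eta)\theta}-|Q|\ln(1+\eta)\ \ge\ \eta\Big(\frac{|Q|+\gamma q}{(1+\eta)^2}-|Q|\Big)\ \ge\ \frac{7}{25}\,\eta\gamma q\ \ge\ \frac{\gamma^2B}{15}.$$

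There are finitely many assignments of scores and every step decreases Φ, so the algorithm terminates. Initially Φ ≤ n, and always Φ ≥ −n ln n. The third rule is therefore used at most 15n ln(4n)/(γ²B) times.

Two instances on which all the classifiers used agree have equal scores throughout. So each tier is a Boolean function of those classifiers. At termination, every tier has advantage at most 1+γ. Finally, ln(1+η) ≥ γ/5, so there are at most 2+(5/γ) ln n tiers, and the largest has the stated size. □

## APPENDIX B: PROOF OF THEOREM 4

*Proof.* Let w = ⌊n/M⌋ ≥ B. Since M·2^M ≤ 4^M ≤ n, we have w ≥ 2^M ≥ M. For r = 1, …, M, put w instances at the point r and make 2^{r−1} of them sensitive. Add the fewer than M remaining instances, non-sensitive, to the point 1.

Suppose that a ≥ 2 points are published and that r is the largest. Then σ(P) < 2^r and |P| ≥ aw. A half-line flags the point r alone, so Adv_B(P) > a/2 by Lemma 1. Hence a < 2λ, which also holds when a ≤ 1. It follows that |P| < (2λ+1)w ≤ 3λn/M. □

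## APPENDIX C: PROOF OF THEOREM 5

*Proof.* Any interval can be published by a removal policy. Let g = ⌊log₂ n⌋+1 and b = n/(4g+2), so that b ≥ n/(4 log₂ n + 6). If some point carries at least b instances, publish it alone, with advantage 1.

Otherwise, sweep from the left to form 2g+1 consecutive intervals, or blocks, each with at least b and fewer than 2b instances. If the middle block has no sensitive instance, publish it. If it has one, start there and move to a neighboring block whenever that block has more than twice as many sensitive instances. Since 2^g > n, this stops after fewer than g moves. We reach a block I with u ≥ 1 sensitive instances whose two neighbors have at most 2u each.

Let P initially be the union of these three blocks, so that σ(P) ≤ 5u and |P| < 6b. While some half-line h has π(P∩h) > 5u/b, remove it. If anything is removed, the removed instances together have density greater than 5u/b, so there are fewer than b of them. They form a prefix and a suffix of the three blocks, and hence I is untouched.

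At the end, |P| ≥ b and π(P) > u/(6b). Every half-line meeting P has π(P∩h) ≤ 5u/b < 30π(P), and Lemma 1 completes the proof. □
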